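\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Eff}{\mathscr{E}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}

\title{Efficient points in a sum of sets:\\ exact conditions for finite and infinite summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding a set $B$ to a set $A$ in an ordered group may leave the efficient points of $A$ unchanged. Mifrani ruled this out for two classes of finite sets and asked what happens for infinite ones. We give necessary and sufficient conditions that cover all finite sets and, when $A+B$ has the domination property, two broad classes of infinite sets. For compact $A$ and a closed order, the efficient set must absorb $A+B$ and be invariant under one element of $B$. For closed $A$ and compact commutative $B$, it must absorb $A+B$ and be a union of infinite arithmetic progressions with steps in $-B$. We also determine which sets $B$ admit a solution $A$. For compact $B\subseteq\R^q$ the answer is a supporting hyperplane condition. Examples show that the hypotheses of the main theorem cannot be omitted.
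\end{abstract}

\section{Introduction}\label{sec1}

Consider a set $G$ of alternatives and a relation $R$, with $xRy$ read as ``$x$ is no worse than $y$''. Strict preference, $xPy$, means $xRy$ and not $yRx$. Two alternatives are \emph{incomparable} when $R$ relates them in neither direction. A member of $X\subseteq G$ is \emph{efficient} in $X$ if no member of $X$ is strictly preferred to it, and $\Eff(X)$ is the set of such members. When $G$ is a group, nonempty sets $A,B\subseteq G$ have a sum $A+B=\{a+b:a\in A,\ b\in B\}$. Our subject is the equality
\begin{equation}\tag{E}\label{E}
\Eff(A+B)=\Eff(A).
\end{equation}

\citet{yu} and \citet{ehrgott} record (\ref{E}) for the product order on $\R^q$, with $B$ the nonpositive orthant. The general problem is due to \citet{mifrani}. For a partial order compatible with addition, he shows that (\ref{E}) holds whenever $0$ is the greatest element of $B$. His main results go in the other direction. For $R$ transitive and compatible with addition, and for finite $A$ and $B$, they say that (\ref{E}) fails in each of the following cases.\footnote{These are Theorems 7--8 and 9--10 of that paper. Another version of the preprint merges them into Theorems 7 and 8, and allows (P5$'$) in the latter. The properties are recalled in Section~\ref{sec2}.}
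\begin{itemize}
\item[(M1)] Every element of $B$ is incomparable with $0$, and property (P4) holds.
\item[(M2)] $A=\Eff(A)$, the set $B$ consists of $0$ and one or more elements incomparable with $0$, and property (P5) holds.
\end{itemize}
These results leave even the finite case undecided. In the product order on $\R^2$, for instance, (P4) is violated by $B=\{(1,-1),(-1,1)\}$. Mifrani observes that both results are false for infinite $A$. He asks for their counterparts when one or both sets are infinite, and whether the assumptions on $R$ are needed.

We replace (M1) and (M2) with an equivalence, Theorem~\ref{main}, which uses neither (P4) nor (P5) and applies to infinite sets. It identifies two mechanisms behind (\ref{E}). If $A$ is compact, one element of $B$ must translate $\Eff(A)$ onto itself. If $A$ is closed and $B$ is compact and commutative, every efficient point $e$ must begin a progression $e,e-b,e-2b,\dots$ of efficient points, for some $b\in B$. For finite $B$ the second statement requires no topological assumption on $A$. We then fix $B$ and decide whether (\ref{E}) has a solution $A$ (Theorems~\ref{finite}--\ref{hyper}).

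Other work on efficiency in sum sets is mostly algorithmic \citep{klamroth,funke,gokaj}, or concerns the replacement of a summand by its efficient subset \citep{white}. Several of our arguments have antecedents elsewhere. The first mechanism is an ordered, topological analogue of Nakayama's lemma; see \citet{ahmadi} for that lemma in the setting of monoid actions. The second rests on moving a recurring term to one end of a long sum, a device used in classifying geodesic rays in abelian groups \citep{develin}. Theorem~\ref{general} parallels the representation of max-plus harmonic functions by \citet{agw}. These last two works compare paths by real-valued weights, whereas our sums are only partially ordered. The bounded Euclidean case uses the cancellation argument of \citet{radstrom}, of which \citet{durea} give conic versions. We know of no earlier characterization of (\ref{E}) in the generality considered here.

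Section~\ref{sec2} fixes the setting. Section~\ref{sec3} presents the results and proves the main theorem. Section~\ref{sec4} discusses their limits, and the remaining proofs are in the appendix.

\section{Notation and assumptions}\label{sec2}

The group $(G,+)$ need not be abelian. Its identity is $0$, and $x-y$ stands for $x+(-y)$. The sets $A$ and $B$ are nonempty and $R$ is reflexive. We retain Mifrani's labels for the following properties:
\begin{itemize}
\item[(P1)] $R$ is transitive;
\item[(P2)] $R$ is antisymmetric;
\item[(P3)] $xRy$ implies $(z+x)R(z+y)$ and $(x+z)R(y+z)$ for all $z\in G$;
\item[(P4)] if $b_1,\dots,b_m\in B$ and $(b_1+\dots+b_m)R0$, then $b_iR0$ for some $i$;
\item[(P5)] if $b_1,\dots,b_m\in B$ and $0R(b_1+\dots+b_m)$, then $0Rb_i$ for some $i$.
\end{itemize}
The weaker properties (P4$'$) and (P5$'$) are the cases $b_1=\dots=b_m$ of (P4) and (P5). \emph{Unless stated otherwise, we assume (P1) and (P3) and nothing more.}

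Write $x<y$ for $yPx$, and $x\le y$ for ``$x<y$ or $x=y$''. By (P1) and (P3), $\le$ is a partial order preserved by left and right translations, whether or not $R$ is antisymmetric. The efficient points of a set are its maximal points for $\le$. Put $\dn X=\{g\in G:g\le x\text{ for some }x\in X\}$. The definitions give
\begin{equation}\label{basic}
\Eff(\dn X)=\Eff(X),\qquad \dn(X+Y)=(\dn X)+Y,\qquad \Eff(X+g)=\Eff(X)+g.
\end{equation}
In particular,
\begin{equation}\label{suff}
(\dn A)+B=\dn A\quad\text{implies (\ref{E}).}
\end{equation}
A set $X$ has the \emph{domination property} if $X\subseteq\dn\Eff(X)$ \citep[see][]{henig}. Every finite set has it.

Throughout, we abbreviate
\[
F=\Eff(A),\qquad D=\dn F,
\]
so that $\Eff(D)=F$ and $D\subseteq\dn A$. We let $S$ be the set of finite sums of elements of $B$, with repetitions allowed and the empty sum $0$ included. We call $B$ \emph{commutative} if its elements commute with one another.

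Topological terms refer to a Hausdorff group topology on $G$. The order is \emph{closed} if $\dn\{0\}$ is closed. In that case the sets $\{y:x\le y\}=x-\dn\{0\}$ are closed, and so is $\dn K=K+\dn\{0\}$ for compact $K$. Any group can be given the discrete topology, in which every set and every order is closed and ``compact'' means ``finite''. The purely algebraic problem is therefore included.

\section{Exact conditions for equality (\ref{E})}\label{sec3}

Table~\ref{tab} lists the results of this section. The first group tests a given pair $(A,B)$, and the second treats $A$ as an unknown.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{2.7cm}|p{2.7cm}|p{6.2cm}|}
\hline
\textbf{Theorem} & $A$ & $B$ & \textbf{Necessary and sufficient condition}\\
\hline
\ref{main}(a) & Compact (order closed) & Arbitrary & $A+B\subseteq D$, and $F+h=F$ for some $h\in B$\\
\hline
\ref{main}(b) & Closed & Compact, commutative & $A+B\subseteq D$, and $F$ is a union of progressions $\{e-kb:k\ge0\}$, $b\in B$\\
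\hline\hline
\ref{finite} & Unknown, finite & Finite & Some element of $B$ has finite order, and long sums lie below shorter ones\\
\hline
\ref{general} & Unknown, with the domination property & Finite, commutative & For some $b\in B$, no $t\in S+\Z b$ satisfies $t>0$\\
\hline
\ref{hyper} & Unknown, $\dn A$ closed & Compact in $\R^q$ & $\max_B\lambda=0$ for some strictly positive linear functional $\lambda$\\
\hline
\end{tabular}
\caption{Conditions for (\ref{E}) to hold (top) or to be solvable (bottom). In every row $A+B$ has the domination property.}
\label{tab}
\end{table}

We state the main theorem first and prove it after some preparation.

\begin{theorem}\label{main}
Suppose that $A+B$ has the domination property.
\begin{itemize}
\item[(a)] Let the order be closed, and let $A$ or $F$ be compact. Then (\ref{E}) holds if and only if $A+B\subseteq D$ and
\[
F+h=F\quad\text{for some }h\in B.
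\]
\item[(b)] Let $B$ be compact and commutative, and let $A$ or $\dn A$ be closed. Then (\ref{E}) holds if and only if $A+B\subseteq D$ and, for each $e\in F$, there is $b\in B$ such that
\[
e-kb\in F\quad\text{for all }k=1,2,\dots.
\]
\end{itemize}
\end{theorem}

With the discrete topology, part (a) settles (\ref{E}) for all finite $A$ and $B$ in every group. In part (b) a progression may repeat itself, as it does when $b=0$.

The first two lemmata are standard. They show that the domination hypothesis is often automatic.

\begin{lemma}[\citealp{wallace}]\label{max}
Let $\preceq$ be a reflexive, transitive relation on a compact space $K$, with every set $\{y:x\preceq y\}$ closed. For each $x\in K$ there is $y\in K$ such that $x\preceq y$ and $y$ is maximal, in the sense that $y\preceq z$ implies $z\preceq y$.
\end{lemma}

\begin{proof}
The sets $\{y:c\preceq y\}$, with $c$ ranging over a chain, have the finite intersection property. Every chain thus has an upper bound, and Zorn's lemma applies.
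\end{proof}

\begin{lemma}\label{dom}
The sum $A+B$ has the domination property if one summand is finite and the other has the property. It also has the property if both summands are compact and the order is closed.
\end{lemma}

\begin{proof}
The second assertion follows from Lemma~\ref{max}. For the first, $A+B$ is a union $X_1\cup\dots\cup X_m$ of translates of a set with the property. Let $x_0\in A+B$. For $i=1,\dots,m$ in turn, if some point of $X_i$ is $\ge x_{i-1}$, choose $x_i\in\Eff(X_i)$ with $x_i\ge x_{i-1}$; otherwise put $x_i=x_{i-1}$. If some $z\in X_i$ satisfied $z>x_m$, the first alternative would have occurred at step $i$, and $z>x_i$ would contradict $x_i\in\Eff(X_i)$. Hence $x_0\le x_m\in\Eff(A+B)$.
\end{proof}

The next lemma says that efficiency passes backwards along sums of any length.

\begin{lemma}\label{back}
Suppose $A+B\subseteq D$, and let $s$ be a sum of one or more elements of $B$.
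\begin{itemize}
\item[(i)] $(\dn A)+s\subseteq D$. Consequently $D+S\subseteq D$.
\item[(ii)] If $x\in\dn A$ and $x+s\in F$, then $x\in F$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $(\dn A)+B=\dn(A+B)\subseteq D\subseteq\dn A$, so (i) follows by induction on the number of terms. In (ii), if $x\notin F=\Eff(\dn A)$, then $x<y$ for some $y\in\dn A$. This gives $x+s<y+s\in D$, contrary to $x+s\in F=\Eff(D)$.
\end{proof}

\begin{proposition}\label{red}
If $A+B\subseteq D$ and $F\subseteq F+B$, then (\ref{E}) holds and $A+B$ has the domination property. The converse is also true.
\end{proposition}

\begin{proof}
The two inclusions give $F\subseteq A+B\subseteq D$. Hence $\dn(A+B)=D$ and $\Eff(A+B)=F$, which proves both conclusions. Conversely, (\ref{E}) and the domination property give $A+B\subseteq\dn\Eff(A+B)=D$. By (\ref{E}), each $e\in F$ has the form $a+b$ with $a\in A$ and $b\in B$, and Lemma~\ref{back}(ii) shows that $a\in F$.
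\end{proof}

The inclusion $F\subseteq F+B$ lets us step backwards from an efficient point indefinitely, but the step may change each time. Theorem~\ref{main} asserts that a single step suffices. In part (a) it is common to all of $F$. In part (b) it may depend on the starting point, as the following example shows.

\begin{example}\label{quadrant}
Let $G=\Z^2$ and let $R$ be equality, so that $\Eff(X)=X$ for every $X$. Take
\[
A=\{(x,y):x\ge0\text{ or }y\ge0\},\qquad B=\{(1,0),(0,1)\}.
\]
Then $A+B=A$. The only progression available at $(-1,0)$ has $b=(1,0)$, and the only one at $(0,-1)$ has $b=(0,1)$. No $h\in B$ satisfies $F+h=F$, so compactness cannot be dropped from part (a). The map $(x,y)\mapsto(x,y,-x-y)$ carries this example into $\R^3$ with the product order.
\end{example}

\begin{proof}[Proof of Theorem~\ref{main}]
In both parts the stated condition implies $F\subseteq F+B$, so sufficiency follows from Proposition~\ref{red}. Assume now that (\ref{E}) holds. By the same proposition, $A+B\subseteq D$ and $F\subseteq F+B$. In particular $F\ne\emptyset$.

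(a) Let $K$ be whichever of $A$ and $F$ is assumed compact. Then $F\subseteq K\subseteq D$, by Lemma~\ref{max} if $K=A$. Thus $D=\dn K$ is closed. Define
\[
M=\{g\in G:D+g\subseteq D\}=\bigcap_{d\in D}(-d+D).
\]
This set is closed, satisfies $M+M\subseteq M$, and contains $\dn\{0\}$. It contains $B$ by Lemma~\ref{back}(i). Write $x\preceq y$ when $x\in y+M$. This relation is reflexive and transitive, it is implied by $x\le y$, and $\{y:x\preceq y\}=x-M$ is closed.

By Lemma~\ref{max}, $K$ has a $\preceq$-maximal point $z$. Choose $e\in F$ with $z\le e$, and write $e=e'+h$ with $e'\in F$ and $h\in B$. Then $z\preceq e\preceq e'$, so maximality gives $e'\preceq z\preceq e$. Since $e'=e-h$, this says that $-h\in M$. As $h\in M$ too, we have $D+h=D$. Taking efficient points and using (\ref{basic}) gives $F+h=F$.

(b) Fix $e\in F$ and put $e_0=e$. Choose successively $e_n\in F$ and $b_n\in B$ with $e_{n-1}=e_n+b_n$, so that
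\[
e=e_n+b_n+\dots+b_1\qquad(n\ge1).
\]
Let $J$ be a nonempty finite set of positive integers, let $s_J=\sum_{j\in J}b_j$, and take $n\ge\max J$. Commutativity of $B$ and Lemma~\ref{back}(i) give
\[
e-s_J=e_n+\sum_{j\le n,\ j\notin J}b_j\in D.
\]
Since $(e-s_J)+s_J=e$, Lemma~\ref{back}(ii) yields
\begin{equation}\label{subsums}
e-s_J\in F\quad\text{for every such }J.
\end{equation}

As $B$ is compact, the sequence $(b_n)$ has a cluster point $b\in B$. Fix $k\ge1$ and a neighborhood $U$ of $e-kb$. By continuity, $b$ has a neighborhood $V$ such that $e-(v_1+\dots+v_k)\in U$ for all $v_1,\dots,v_k\in V$. Infinitely many indices $j$ satisfy $b_j\in V$. Taking $k$ of them as $J$ in (\ref{subsums}) shows that $U$ meets $F$.

Thus $e-kb$ lies in the closure of $F$. That closure is contained in $\dn A$, because $A$ or $\dn A$ is closed. A second application of Lemma~\ref{back}(ii), with $s=kb$, gives $e-kb\in F$.
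\end{proof}

For finite efficient sets the theorem has arithmetic consequences, which contain (M1) and (M2). The pigeonhole step in (ii) below is of the kind used by \citet{mifrani}.

\begin{corollary}\label{corfin}
Suppose that $A+B$ has the domination property and that $F$ has $n<\infty$ elements. If (\ref{E}) holds, then $n\ge1$ and:
\begin{itemize}
\item[(i)] $nh=0$ for some $h\in B$;
\item[(ii)] for any $b_1,\dots,b_n\in B$ there are $0\le i<j\le n$ with $b_{i+1}+\dots+b_j\le0$. In particular, each $b\in B$ satisfies $pb\le0$ for some $1\le p\le n$.
\end{itemize}
Consequently:
\begin{itemize}
\item[(iii)] under (P4$'$), (\ref{E}) fails if every element of $B$ is incomparable with $0$;
\item[(iv)] under (P5$'$), (\ref{E}) fails if even one element of $B$ is incomparable with $0$;
\item[(v)] under (P2) and (P5$'$), (\ref{E}) holds if and only if $0\in B\subseteq\dn\{0\}$.
\end{itemize}
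\end{corollary}

\begin{proof}
Use the discrete topology. Theorem~\ref{main}(a) gives $F\neq\emptyset$ and $F+h=F$ for some $h\in B$. So $F$ is a union of left cosets of the cyclic group generated by $h$, and the order of $h$ divides $n$. This is (i).

For (ii), take $e_0\in F$ and choose $e_1,\dots,e_n\in F$ with $e_{l-1}+b_l\le e_l$. Two of these $n+1$ points coincide, say $e_i=e_j$ with $i<j$. Then $e_i+b_{i+1}+\dots+b_j\le e_i$, and we cancel $e_i$.

If (\ref{E}) holds, then (i) and (P4$'$) give $hR0$, while (ii) and (P5$'$) give $0Rb$ for all $b\in B$. This proves (iii) and (iv). Under (P2) the latter conclusion reads $B\subseteq\dn\{0\}$. Then $h=0$, since $h<0$ would imply $nh<0$. The converse in (v) follows from (\ref{suff}).
\end{proof}

\begin{remark}\label{sharp}
The bound $p\le n$ is attained. On $\Z$, let $xRy$ mean $x-y\in\{0,n,n+1,\dots\}$, where $n\ge2$. Take $A=\{0,-1,\dots,-(n-1)\}$ and $B=\{0,-1\}$. Then $\Eff(A+B)=\Eff(A)=A$, and the least $p\ge1$ with $-p\le0$ in this order is $n$. Properties (P1)--(P4) hold, so (M2) is false without (P5$'$).

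It is also false without transitivity. Let $xRy$ mean $x-y\in\{0,-2,-4\}$, and take $A=\{0,1\}$ and $B=\{0,3\}$. Properties (P2)--(P5) hold and $3$ is incomparable with $0$. The only strict preferences in $A+B$ are $1P3$ and $0P4$, so $\Eff(A+B)=\Eff(A)=A$.
\end{remark}

Example~\ref{quadrant} dealt with one hypothesis of Theorem~\ref{main}. The next three examples deal with the others.

\begin{example}[The domination property]\label{wild}
In $\R^2$ with the product order, let $u=(1,-1)$, $B=\{u,-u\}$ and
\[
A=\{0,u\}\cup(\R\times\{-3\})\cup(\{-2\}\times\R).
\]
The points $2u$ and $-u$ lie on the lines $y=-2$ and $x=-1$, respectively, so
\[
A+B=\{0,u\}\cup(\R\times\{-4,-2\})\cup(\{-3,-1\}\times\R).
\]
No point of these lines is efficient, and none dominates $0$ or $u$. Thus (\ref{E}) holds with $F=\{0,u\}$. All hypotheses of both parts hold except the domination property, and both conclusions fail.
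\end{example}

\begin{example}[Closedness of the order]\label{nonclosed}
Let $G=\Z^{\N}$ have the product topology, and let $u_j$ be the unit sequences. Declare $xRy$ if $g=x-y$ is of one of two kinds: either $g$ is a finite, possibly empty, sum of terms $2u_j$, or $g$ has finitely many positive and infinitely many negative entries. This defines a partial order satisfying (P3).

Take the compact set $A=\{0,1\}^{\N}$ and $B=\{-u_j:j\in\N\}$. Every point of $A$ or $A+B$ with infinite support is $<0$, and $F$ consists of the finitely supported points of $A$. For $e\in F$, either $e-u_j\in F$ or $e-u_j<e+u_j\in F$. Hence $A+B\subseteq D$. Also $e=(e+u_j)-u_j\in F+B$ for any $j$ outside the support of $e$. By Proposition~\ref{red}, (\ref{E}) holds and $A+B$ has the domination property. Yet $F-u_j\ne F$ for every $j$.
\end{example}

\begin{example}[The hypotheses of part (b)]\label{noray}
Let $R$ be equality. Given a sequence $(b_n)$ in $B$, put $\sigma_0=0$, $\sigma_n=b_n+\dots+b_1$ and
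\[
A=\bigcup_{n\ge0}(-\sigma_n+S).
\]
Since $-\sigma_n=-\sigma_{n+1}+b_{n+1}$, we have $A+B=A$. A progression starting at $0\in A$ would require $-2b\in A$ for some $b\in B$, that is, $\sigma_n=s+2b$ for some $n$ and some $s\in S$. This is impossible in each of the following cases.
\begin{itemize}
\item \emph{$B$ is not commutative.} Let $G$ be the discrete free group on $B=\{x,y\}$, and let $(b_n)$ alternate between $x$ and $y$. The word $\sigma_n$ has no two equal adjacent letters.
\item \emph{$B$ is not compact.} Let $G=\Z^2$, $b_n=(1,2^n)$ and $B=\{b_n:n\ge1\}$. The equation would express $2+4+\dots+2^n$ as a sum of $n-1$ powers of two, although its binary expansion has $n$ ones.
\item \emph{$A$ is not closed.} Let $G=\R$ and $B=\{1,b_1,b_2,\dots\}$, where $b_n\to1$ and $1,b_1,b_2,\dots$ are linearly independent over $\mathbb{Q}$. No element of $B$ has a coefficient larger than one in $\sigma_n$.
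\end{itemize}
\end{example}

We now fix $B$ and ask whether any $A$ satisfies (\ref{E}). Statements (M1) and (M2) are obstructions to finite solutions. The next theorem identifies all such obstructions.

\begin{theorem}\label{finite}
For finite $B$, the following are equivalent.
\begin{itemize}
\item[(i)] Equality (\ref{E}) holds for some finite $A$.
\item[(ii)] Some element of $B$ has finite order, and there is $n\ge1$ such that every sum of $n$ elements of $B$ is $\le$ a sum of fewer than $n$ elements of $B$.
\end{itemize}
If $B$ is commutative, they are also equivalent to:
\begin{itemize}
\item[(iii)] Some element of $B$ has finite order, and each $b\in B$ satisfies $p_b b\le0$ for some integer $p_b\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
See Section~\ref{app1}.
\end{proof}

Condition (iii) does not suffice in general. If $R$ is equality and $B$ consists of two involutions generating the infinite dihedral group, then $A+B=A$ forces $A$ to be the whole group.

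For finite commutative $B$ we can list every solution with the domination property, finite or not. For $b\in B$ let
\[
T_b=S+\Z b,
\]
and call $b$ \emph{admissible} if no $t\in T_b$ satisfies $t>0$.

\begin{theorem}\label{general}
Let $B$ be finite and commutative. A set $A$ with the domination property satisfies (\ref{E}) if and only if
\begin{equation}\label{rep}
\dn A=\dn\bigcup_{b\text{ admissible}}(X_b+T_b)
\end{equation}
for some, possibly empty, sets $X_b\subseteq G$. Such a set $A$ exists if and only if some $b\in B$ is admissible, and then $A=T_b$ is one.
\end{theorem}

\begin{proof}
See Section~\ref{app2}.
\end{proof}

In Euclidean space, solvability has a geometric test that extends to compact $B$. By the \emph{Euclidean setting} we mean $G=\R^q$ with $xRy$ if and only if $x-y\in C$, where $C\ne\{0\}$ is a closed convex cone and $C\cap(-C)=\{0\}$. Here $\dn A=A-C$. A linear functional is \emph{strictly positive} if it is positive on $C\setminus\{0\}$.

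\begin{theorem}\label{hyper}
In the Euclidean setting, the following are equivalent for compact $B$.
\begin{itemize}
\item[(i)] Equality (\ref{E}) holds for some $A$ such that $A-C$ is closed and $A+B$ has the domination property.
\item[(ii)] Some strictly positive linear functional $\lambda$ satisfies $\max_{b\in B}\lambda(b)=0$.
\end{itemize}
Under (ii), the hyperplane $A=\ker\lambda$ satisfies (i).
\end{theorem}

\begin{proof}
See Section~\ref{app3}.
\end{proof}

No convexity is assumed of either set. Mifrani's counterexample for infinite $A$ uses a line in the plane. Theorem~\ref{hyper} shows that a hyperplane works whenever any solution of the kind in (i) exists.

\begin{remark}\label{irr}
Closedness of $A-C$ matters. In the product order on $\R^3$, let $b=(1,-1,0)$, $b'=(-\sqrt2,\sqrt2,1)$ and $B=\{b,b'\}$. The points of $T_b$ have the form $(r,-r,n)$ with $r=k-n\sqrt2$, where $k\in\Z$ and $n\ge0$ is an integer. Such a point is nonnegative only if $k=n=0$. So $b$ is admissible and $T_b$ solves (\ref{E}). But $\sqrt2\,b+b'=(0,0,1)$, which rules out (ii).
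\end{remark}

For two common classes of Euclidean sets, the test for a given pair $(A,B)$ is explicit. The second class includes the value sets of multiple objective linear programs that have an efficient solution.

\begin{corollary}\label{euclid}
Consider the Euclidean setting.
\begin{itemize}
\item[(a)] If $F$ is bounded and $A+B$ has the domination property, then (\ref{E}) holds if and only if $0\in B\subseteq-C$. This applies to all compact $A$ and $B$.
\item[(b)] Let $A-C$ be closed and convex, with recession cone $L$. Let $F$ be nonempty and $B$ compact. Then (\ref{E}) holds if and only if $B\subseteq L$ and $B\cap(-L)\ne\emptyset$.
\end{itemize}
\end{corollary}

\begin{proof}
See Section~\ref{app4}.
\end{proof}

\section{Summary and discussion}\label{sec4}

Under transitivity and compatibility with addition, Theorem~\ref{main}(a) decides (\ref{E}) for every pair of finite sets, and Theorem~\ref{finite} determines which finite $B$ admit a finite solution. Corollary~\ref{corfin} recovers (M1) with (P4$'$) in place of (P4). It recovers (M2) without requiring $A=\Eff(A)$ or a special form for $B$. Remark~\ref{sharp} shows that (M2) does need transitivity and (P5$'$).

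The infinite counterparts sought by Mifrani are supplied by the two parts of Theorem~\ref{main}. Compact sets $A$ behave like finite ones. For closed $A$ and compact commutative $B$, invariance under one translation gives way to a covering by progressions. Theorems~\ref{general} and~\ref{hyper} turn this covering into criteria on $B$ alone.

We have not described all solutions of (\ref{E}). Example~\ref{wild} shows that further solutions arise without the domination property. Example~\ref{noray} shows that, for noncompact $A$, progressions may be absent once $B$ is noncompact or noncommutative. Proposition~\ref{red} still applies in the latter cases, but we have no explicit description of the solutions there.

\section{Appendix: Proofs of Theorems \ref{finite}, \ref{general} and \ref{hyper}, and Corollary \ref{euclid}}

\subsection{Proof of Theorem \ref{finite}}\label{app1}

\begin{proof}
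Assume (i), and let $n=|F|$. Corollary~\ref{corfin} gives (iii). It also shows that every sum of $n$ elements of $B$ contains a nonempty block of consecutive terms whose sum is $\le0$. Deleting that block gives a shorter sum that is $\ge$ the original one. Hence (ii) holds.

Assume (ii). Let $A$ be the finite set of sums of fewer than $n$ elements of $B$, including $0$, and put $Y=\dn A$. Then $A+B\subseteq Y$, so $Y+B\subseteq Y$ by (\ref{basic}). If $h\in B$ has order $p$, then
\[
Y=\bigl(Y+(p-1)h\bigr)+h\subseteq Y+h\subseteq Y+B.
\]
Thus $Y+B=Y$, and (i) follows from (\ref{suff}).

Finally, let $B$ be commutative and assume (iii). Put $n=\sum_{b\in B}p_b$. In any sum of $n$ elements of $B$, some $b$ occurs at least $p_b$ times. Removing $p_b$ of its occurrences gives a shorter sum that is $\ge$ the original one. Hence (ii) holds.
\end{proof}

\subsection{Proof of Theorem \ref{general}}\label{app2}

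\begin{proof}
The set $T_b$ is the commutative monoid generated by $B\cup\{-b\}$. Since $T_b+B\subseteq T_b=T_b+b$, we have $T_b+B=T_b$. So (\ref{rep}) implies $(\dn A)+B=\dn A$, and hence (\ref{E}).

Conversely, suppose that $A$ has the domination property and satisfies (\ref{E}). Then $D=\dn A$, and $A+B$ has the domination property by Lemma~\ref{dom}. Put
\[
X_b=\{e\in F:e-kb\in F\text{ for all }k\ge1\}.
\]
Theorem~\ref{main}(b), in the discrete topology, gives $A+B\subseteq D$ and $F=\bigcup_{b\in B}X_b$. Every $t\in T_b$ has the form $-kb+s$ with $k\ge0$ and $s\in S$. Therefore $X_b+T_b\subseteq F+S\subseteq D$ by Lemma~\ref{back}(i). If $e\in X_b$ and some $t\in T_b$ satisfied $t>0$, we would have $e<e+t\in D$, which is impossible. So $X_b$ is empty unless $b$ is admissible. The union in (\ref{rep}) now lies between $F$ and $D$, which proves (\ref{rep}). As $F\neq\emptyset$, an admissible element exists.

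It remains to show that $T_b$ has the domination property when $b$ is admissible. Otherwise some point of $T_b$ lies below no efficient point, and it begins an infinite sequence $t_1<t_2<\cdots$ in $T_b$. Write each $t_i$ as a combination of the finitely many generators of $T_b$, with a vector $v_i$ of nonnegative integer coefficients. By the lemma of \citet{dickson}, any infinite sequence of such vectors has indices $i<j$ with $v_j-v_i$ nonnegative in every coordinate. Then $t_j=t_i+t$ with $t\in T_b$, and $t_i<t_j$ gives $t>0$. This contradicts admissibility.
\end{proof}

\subsection{Proof of Theorem \ref{hyper}}\label{app3}

\begin{proof}
Assume (ii), and let $A=\ker\lambda$. Since $\lambda$ is strictly positive and $C\ne\{0\}$, we have $F=A$ and $D=A-C=\{x:\lambda(x)\le0\}$, a closed set. Moreover $A\subseteq A+B\subseteq D$. Proposition~\ref{red} gives (i).

Assume (i). Theorem~\ref{main}(b) provides $e\in F$ and $b\in B$ with $e-kb\in F$ for all $k\ge0$. By Lemma~\ref{back}(i),
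\begin{equation}\label{inside}
e+T_b\subseteq D\subseteq A-C.
\end{equation}
Let $Q$ be the convex cone generated by $B\cup\{-b\}$. We claim that $\overline Q\cap C=\{0\}$. The cone $Q$ allows real coefficients while $T_b$ allows only integers, so an approximation argument is needed.

Let $c\in\overline Q\cap C$, let $\rho=\max_{v\in B}\|v\|$, and fix an integer $N\ge2$. Choose $x\in Q$ with $\|x-c\|\le N^{-q-1}$. By Carath\'eodory's theorem for cones,
\[
x=\sum_{i=1}^q\alpha_iv_i,\qquad \alpha_i\ge0,\quad v_i\in B\cup\{-b\}.
\]
By Dirichlet's simultaneous approximation theorem, there are integers $p,m_1,\dots,m_q$ with
\[
1\le p\le N^q,\qquad |p\alpha_i-m_i|\le 1/N\quad(i=1,\dots,q).
\]
Each $m_i$ is an integer larger than $-1$, so $t=\sum_i m_iv_i$ belongs to $T_b$. Furthermore,
\[
\|t-pc\|\le\|t-px\|+p\|x-c\|\le\frac{q\rho+1}{N}.
\]
By (\ref{inside}), the point $e+t-(p-1)c$ lies in $A-C$. Its distance from $e+c$ is $\|t-pc\|$. Since $N$ is arbitrary and $A-C$ is closed, $e+c\in A-C$. But $e$ is efficient in $A-C$, so $c=0$. This proves the claim.

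Let $C_1$ be the convex hull of the unit vectors of $C$. It is a compact subset of $C$, and it omits $0$ because $C\cap(-C)=\{0\}$. By the claim it is disjoint from $\overline Q$. Strict separation gives a linear functional $\lambda$ with
\[
\sup_{\overline Q}\lambda<\min_{C_1}\lambda.
\]
The supremum is $0$, since $\overline Q$ is a cone. Hence $\lambda$ is strictly positive and $\lambda\le0$ on $B$. Both $b$ and $-b$ lie in $Q$, so $\lambda(b)=0$. This is (ii).
\end{proof}

\subsection{Proof of Corollary \ref{euclid}}\label{app4}

\begin{proof}
(a) Sufficiency follows from (\ref{suff}). Assume (\ref{E}), and take $e\in F$ and $b\in B$. By Proposition~\ref{red} and Lemma~\ref{back}(i), for each $k\ge1$ there is $e_k\in F$ with $e+kb\le e_k$. Thus $(e_k-e)/k-b\in C$. Letting $k\to\infty$, as in \citet{radstrom}, gives $b\in-C$. Next write $e=e'+h$ with $e'\in F$ and $h\in B$. Then $e\le e'$, so $e=e'$ and $h=0$. The last sentence of (a) follows from Lemma~\ref{dom}.

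(b) Put $Y=A-C$ and fix $e\in F$. We first show that $A+K$ has the domination property for every nonempty compact $K$. For $x\in A+K$, the set $Z=(Y+K)\cap(x+C)$ is nonempty and closed. Suppose it is unbounded. Then there are points $z_n=y_n+w_n\in Z$, with $y_n\in Y$ and $w_n\in K$, such that $r_n=\|z_n\|\to\infty$ and $z_n/r_n\to u$. Here $u$ is a unit vector in $C$, and $y_n/r_n\to u$ as well. As $Y$ is convex and closed,
\[
e+u=\lim_{n\to\infty}\bigl((1-1/r_n)e+y_n/r_n\bigr)\in Y,
\]
contrary to the efficiency of $e$. So $Z$ is compact, and it has a maximal point by Lemma~\ref{max}. That point is $\ge x$ and is efficient in $Y+K=\dn(A+K)$, hence in $A+K$.

Taking $K=\{0\}$ gives $D=Y$, and taking $K=B$ shows that Theorem~\ref{main}(b) applies. Since $Y$ is closed and convex, $g\in L$ if and only if $e+kg\in Y$ for all integers $k\ge1$ \citep[Theorem 8.3]{rockafellar}. If (\ref{E}) holds, Lemma~\ref{back}(i) therefore gives $B\subseteq L$, and the progression in Theorem~\ref{main}(b) gives some $b\in B$ with $-b\in L$. Conversely, these two conditions imply $Y+B\subseteq Y=Y+b$, and (\ref{E}) follows from (\ref{suff}).
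\end{proof}

\end{document}
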